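# Sampling a Lipschitz Flow Versus Reading Its Lyapunov Function: The Dimension-Free Cost of Rate-Matching Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

State-triggered discretization spends two resources: samples of a vector field and readings (value and gradient) of a Lyapunov function. We determine how one can be exchanged for the other, in the worst case over all dimensions. We assume that the field is Lipschitz and bounded by a multiple of the square root of the Lyapunov function, which has a Lipschitz gradient and decays exponentially. Let $\rho$ be the ratio of the field's constant to the decay rate. With $A$ samples per constant-factor decay, and $A$ at most a small multiple of $\rho^2$, deterministic algorithms need on the order of
$$\min\{\rho^{3/2},\ \rho^2/\sqrt A,\ \rho^4/A^2\}$$
readings. An event-triggered scheme attains this bound within a factor $\log\rho$. For randomized algorithms the formula is tight up to constants until $A$ reaches order $\rho^{4/3}$, beyond which no readings are needed. In particular, the mere existence of the flow lowers the cost of minimizing its Lyapunov function from the $\rho^2$ of gradient descent to $\rho^{3/2}$. The scheme also minimizes a smooth function in $O(\epsilon^{-1/2}\log(1/\epsilon))$ evaluations whenever some unknown bounded Lipschitz field decreases the optimality gap exponentially.

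## 1 Introduction

Continuous-time models explain acceleration through a differential equation and a Lyapunov function that decays along it [3, 4]. Vaquero and Cortés [1] proposed to let the Lyapunov function also govern the discretization. The field is sampled and held, and a trigger fires when the certified decay is about to be lost. Their recipe applies to any certified flow and preserves the decay per unit of time. The decay per unit of computation is a separate matter, and they ask whether better integrators, holds or triggers can recover the accelerated rate. We address this question at the generality of their recipe, for all algorithms that query the field and the Lyapunov function.

**Summary of Results**

Let $\rho$ be the condition number of the certified flow, defined in Section 2.1. For the heavy-ball flow of an objective with condition number $\kappa$, one can take $\rho$ of order $\sqrt\kappa$. A cost of order $\rho$ therefore corresponds to acceleration. Set
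$$B_*(A)=\min\{\rho^{3/2},\ \rho^2/\sqrt A,\ \rho^4/A^2\},\qquad B_*(0)=\rho^{3/2}.$$
The table gives the number of readings that are necessary and sufficient per constant-factor decay, for large $\rho$, small target error and unrestricted dimension. Here $c$ and $C$ are absolute constants.

| Field samples | Readings, deterministic | Readings, randomized |
|---|---|---|
| $0\le A\le\rho$ | $\rho^{3/2}$ | $\rho^{3/2}$ |
| $\rho\le A\le c\rho^{4/3}$ | $\rho^2/\sqrt A$ | $\rho^2/\sqrt A$ |
| $C\rho^{4/3}\le A\le c\rho^2$ | $\rho^4/A^2$ | $0$ |
| $A\ge C\rho^2$ | $0$ | $0$ |

The randomized column is tight up to constants and the deterministic column up to a factor $\log\rho$. Three consequences follow.

First, no general-purpose discretization matches the continuous rate. The total cost is at least of order $\rho^{4/3}$, even with exact access to the Lyapunov function.

Second, deterministic algorithms gain polynomially from monitoring. Their total cost falls from $\rho^2$ to $O(\rho^{4/3}\log\rho)$.

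Third, a flow is useful even if it is never evaluated. At each event, either the gradient of the Lyapunov function is large and yields a good step, or it is small and reveals a large error in the held vector, which can then be corrected. Applied to an objective function, this gives Nesterov's rate up to a logarithm under a condition much weaker than convexity with bounded sublevel sets (Corollary 3.3).

**Related Work**

**Lyapunov-Based Discretization.** The designs of [1] are extended to other triggers and holds in [2]. Lyapunov functions are used for stepsize control in [5] and for projection in [6]. Higher smoothness gives partial or nearly full acceleration for specific integrators [7, 8]. The limits and randomized improvements of the heavy-ball iteration are studied in [9, 10, 11], and lower bounds for a class of continuous-time gradient dynamics appear in [12]. These results concern particular methods or flows. The complexity of approximating a trajectory over a fixed horizon is classical, see [13], whereas our algorithms need not follow a trajectory.

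**Acceleration Without Convexity.** Our Lyapunov functions satisfy a Polyak–Łojasiewicz inequality with condition number of order $\rho^2$. Under that inequality alone, gradient descent is optimal [14]. Acceleration is known for star-convex and quasar-convex functions [15, 16], where the descent field points straight at the minimizer. Corollary 3.3 allows an unknown nonlinear field. Its hypothesis is a quantitative form of invexity [17] and covers smooth instances of hidden convexity [18].

**Techniques.** Locating an event by bisection follows the line search of [15], and our correction of the held vector is a relaxation step for linear inequalities [19]. Treating the update direction as an online learner is due to [20]. Our randomized method is a restarted variant of continuized acceleration [21, 16], and its exponential step lengths also appear in [22]. Proposition 3.5 uses the debiasing of [23]. The lower bounds use a hidden path in the spirit of [24], random orthonormal directions as in [25], and bumps placed between queries as in [26].

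## 2 Preliminaries

### 2.1 Notation and Assumptions

Norms are Euclidean, $t_\pm=\max\{\pm t,0\}$, and $c,C$ denote positive absolute constants that may change between occurrences.

A *certified flow* is a pair $Y:\mathbb R^n\to\mathbb R^n$, $V:\mathbb R^n\to[0,\infty)$ such that $\nabla V$ is $1$-Lipschitz, $Y$ is $L$-Lipschitz, and
$$\|Y\|\le L\sqrt V,\qquad \langle\nabla V,Y\rangle\le-\alpha V. \tag{1}$$
Its *condition number* is $\rho=L/\alpha$. Rescaling time gives $L=1$ and $\alpha=1/\rho$. We write $\mathcal C(\rho)$ for this normalized class, taken over all dimensions, and assume $\rho\ge4$.

For example, let $f$ be $\mu$-strongly convex with $L_f$-Lipschitz gradient. Write the heavy-ball flow of [1, Theorem 3.1], with $s\le1/L_f$, in the variables $(\sqrt{L_f}\,x,v)$, and divide its Lyapunov function by $5$. The result is a certified flow with $L=18\sqrt{L_f}$ and $\alpha=\sqrt\mu/4$, so $\rho=72\sqrt{L_f/\mu}$.

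### 2.2 Samples and Readings

A *sample* at $p$ returns $Y(p)$. A *reading* at $p$ returns $V(p)$ and $\nabla V(p)$. An algorithm is given $\rho$, an accuracy $\epsilon\le1/2$ and an initial point $p_0$. It may query any points adaptively.

The algorithm *succeeds on $\mathcal C(\rho)$* if, on every instance, it outputs $\hat p$ with $V(\hat p)\le\epsilon V(p_0)$. Randomized algorithms must do so with probability at least $2/3$. The algorithm has *budget* $(A,B)$ if it takes at most $A\ln(1/\epsilon)$ samples and $B\ln(1/\epsilon)$ readings.

Since $B_*(A/k)\le k^2B_*(A)$ for $k\ge1$, a constant factor in the number of samples can always be moved to the number of readings.

## 3 Triggered Discretization with a Learned Hold

### 3.1 The Event-Triggered Scheme

We first consider the task of lowering $V$ by one unit when some field $X$, of norm at most $D$, lowers it at unit rate. Algorithm 1 holds a vector $v$ as its estimate of $X$. To *resample* is to replace $v$ by the projection of $X$, evaluated at the current position, onto the ball of radius $D$. We use three sampling rules:

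- *None:* never resample.
- *Sparse:* resample at the start of rounds $1,J+1,2J+1,\dots$
- *Dense:* resample at the times $i\tau/m$, $0\le i<m$, of every round, where $m$ is a power of two.

---

**Algorithm 1:** Triggered discretization with a learned hold

**Initialization:** point $p=p_0$, integer $B\ge1$, radius $D$, sampling rule. Set $\tau=1/B$ and $v=0$.

**In each round:**

1. *Hold.* Let $q(t)$ solve $\dot q=v$, $q(0)=p$, on $[0,\tau]$, resampling as the rule prescribes. Put $\phi(t)=V(q(t))-V(p)+t/2$.
2. *Test.* If $\phi(\tau)\le0$, set $p=q(\tau)$ and end the round.
3. *Locate the event.* Bisect $[0,\tau]$, keeping $\phi(t_0)\le0<\phi(t_1)$, until $t_1-t_0\le1/(2D^2)$ and $(t_0,t_1)$ contains no sampling time. Set $p=q(t_0)$ and $g=\nabla V(p)$, and let $v$ be the vector held on $(t_0,t_1)$.
4. *Jump or learn.* If $\|g\|\ge\sqrt\tau$, replace $p$ by $p-\sqrt\tau\,g/\|g\|$. Otherwise, project $v$ onto $\{u:\|u\|\le D,\ \langle g,u\rangle\le-1\}$ if this set is nonempty.

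---

Each round takes $O(1+\log m+\log(1+D))$ readings, with $m=1$ for the first two rules.

**Proposition 3.1.** *Let $\nabla V$ be $1$-Lipschitz, let $\bar V\ge V(p_0)-1$, and put $\Sigma=\{\bar V<V\le V(p_0)\}$. Let $K\ge1$. Suppose $X$ is $K$-Lipschitz (only on $\Sigma$, if it is never sampled) and satisfies $\|X\|\le D$ and $\langle\nabla V,X\rangle\le-1$ on $\Sigma$. Then $V(p)$ never increases, and $V(p)\le\bar V$ after $5B$ rounds in each of these cases:*

*(a) no sampling and $B\ge16\sqrt K D$;*

*(b) sparse sampling and $B^3\ge256JK^2D^2$;*

*(c) dense sampling and $B^3m^2>16K^2D^2$.*

*Proof.* Step 3 does not increase $V$. A passed test or a jump lowers it by at least $\tau/2$. Call the remaining rounds *learning rounds*.

Suppose $V(p)>\bar V$ after $k$ rounds. Then all values taken by $p$ lie in $\Sigma$, and the number $k_L$ of learning rounds satisfies $k-k_L<2B$.

At an event, smoothness gives
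$$0<\frac{\phi(t_1)-\phi(t_0)}{t_1-t_0}\le\langle g,v\rangle+\frac12+\frac{(t_1-t_0)D^2}{2},$$
so $\langle g,v\rangle>-3/4$. The convex set in Step 4 contains $X(p)$. In a learning round its distance from $v$ is at least $1/(4\|g\|)\ge\sqrt B/4$. Hence, with $z=\|v-X(p)\|$,
$$\text{the projection lowers } z^2 \text{ by at least } B/16. \tag{2}$$

In case (c), $z\le KD/(Bm)<\sqrt B/4$ at every event, so $k_L=0$. If $B\ge D^2$, then $\|g\|\ge1/D\ge\sqrt\tau$ on $\Sigma$, and again $k_L=0$.

It remains to treat (a) and (b) with $B<D^2$. Each round then moves $p$ by at most $\tau D+\sqrt\tau\le2D/B$. Thus $z\le E$ from the start of the first hold, where $E=2D$ in (a) and $E=2KDJ/B$ in (b). In both cases $B^2\ge128EKD$.

The motion in one round raises $z^2$ by at most $2E\cdot2KD/B\le B/32$, and resampling does not raise it. At the start of the first hold, $z^2\le D^2\le B^2/256$ in (a) and $z=0$ in (b). By (2),
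$$k_L\frac B{16}\le\frac{B^2}{256}+k\frac B{32}.$$
Together with $k-k_L<2B$, this gives $k<5B$. $\square$

**Theorem 3.2.** *For every $A\in[0,\rho^2]$, restarting Algorithm 1 gives a deterministic algorithm that succeeds on $\mathcal C(\rho)$ with budget $(CA,\ CB_*(A)\ln\rho)$.*

*Proof.* It suffices to halve $V$ at the stated cost. Let $2\Delta>0$ be its current value. Apply Proposition 3.1 to
$$\tilde V(q)=V(\sqrt\Delta\,q)/\Delta,\qquad X(q)=\rho\,Y(\sqrt\Delta\,q)/\sqrt\Delta,$$
with $\bar V=1$. By (1), its hypotheses hold with $K=\rho$ and $D=\sqrt2\rho$.

- If $A\le\rho$, use (a) with $B=\lceil23\rho^{3/2}\rceil$.
- If $\rho<A\le\rho^{4/3}$, use (b) with $B=\lceil32\rho^2/\sqrt A\rceil$ and $J=\lceil B/A\rceil\le2B/A$. This takes at most $5A+1$ samples.
- If $A>\rho^{4/3}$, use (c) with $B=\lceil33\rho^4/A^2\rceil$ and the least power of two $m\ge\max\{1,A/B\}$. This takes at most $5Bm=O(A)$ samples.

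In each case there are $O(B_*(A))$ rounds, each with $O(\ln\rho)$ readings. $\square$

The Lyapunov functions in [1] involve the unknown minimizer and cannot be read directly. Algorithm 1, however, uses only differences and gradients of $V$, and it need not know $X$. We can therefore apply it to the objective itself.

**Corollary 3.3.** *Let $f$ have $L_f$-Lipschitz gradient and finite infimum $f_*$. Suppose that on $S=\{f\le f(x_0)\}$ there exists a $K$-Lipschitz field $X$, with $K\ge1$, such that*
$$\|X\|\le D,\qquad\langle\nabla f,X\rangle\le-(f-f_*).$$
*Given $x_0,L_f,K,D$ and $0<\epsilon\le L_fD^2$, a deterministic algorithm finds $x$ with $f(x)-f_*\le\epsilon$ using*
$$O\left(\sqrt{KL_fD^2/\epsilon}\;\log(2L_fD^2/\epsilon)\right)$$
*evaluations of $f$ and $\nabla f$. It needs neither $X$ nor $f_*$.*

*Proof.* On $S$ we have $f-f_*\le D\|\nabla f\|\le D\sqrt{2L_f(f-f_*)}$, so the initial gap is at most $2L_fD^2$. Put $\Delta_j=2^{-j}L_fD^2$, and suppose the gap is at most $2\Delta_j$.

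Divide lengths and $X$ by $\sqrt{\Delta_j/L_f}$, and divide $f$ by $\Delta_j$. Proposition 3.1(a) applies with $\bar V=f_*/\Delta_j+1$ and radius $2^{j/2}$. The algorithm does not use $\bar V$. After $O(\sqrt K\,2^{j/2})$ rounds of $O(1+j)$ readings each, the gap is at most $\Delta_j$. Sum over $j=0,1,\dots$ until $\Delta_j\le\epsilon$. $\square$

For a convex or star-convex $f$ with bounded $S$, take $X(x)=x_*-x$. More generally, let $f=\varphi\circ T$, with $\varphi$ convex and differentiable, $T$ a $C^2$ diffeomorphism, and $S$ compact. Then
$$X(x)=DT(x)^{-1}\big(T(x_*)-T(x)\big)$$
qualifies, and the algorithm need not know $T$. The factor $\sqrt K$ cannot be replaced by a smaller power of $K$, since that would contradict Theorem 4.2 at $A=0$.

### 3.2 Randomized Triggering

Random triggering times remove the bisection. Fix $h>0$ and $\gamma\in(0,1]$, start from $v=0$, and iterate
$$q=p+\xi v,\qquad g=\nabla V(q),\qquad p^+=q-g,\qquad v^+=v-g/2, \tag{3}$$
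where $\xi$ is a fresh exponential variable of mean one. After each iteration, independently with probability $\gamma$, reset $v^+$. The *sampling variant* resets it to $hY(p^+)$, and the *sample-free variant* resets it to $0$.

**Theorem 3.4.** *For every $A\in[0,\rho^{4/3}]$, a variant of (3) succeeds on $\mathcal C(\rho)$ with budget $(CA,\ CB_*(A))$.*

*Proof.* If $A\le\rho$, use the sample-free variant with $h=1/(9\sqrt\rho)$ and $\gamma=17h$, and put $\iota=1$. Otherwise use the sampling variant with $h=\sqrt A/(17\rho)$ and $\gamma=A^{3/2}/\rho^2$, and put $\iota=0$. With $\alpha=1/\rho$, both choices satisfy
$$17h\le\gamma\le1,\qquad 36h^4/\gamma\le h\alpha/4,\qquad 2\iota\gamma h^2\le h\alpha/2. \tag{4}$$

Let $z=v-hY(p)$ and $\tilde z=v-g/2-hY(q)$. Expectations below are conditional on $(p,v)$. Integration by parts gives $\mathbb EV(q)=V(p)+\mathbb E\langle g,v\rangle$. Also $V(p^+)\le V(q)-\|g\|^2/2$ and
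$$\|\tilde z\|^2=\|v-hY(q)\|^2-\langle g,v\rangle+h\langle g,Y(q)\rangle+\|g\|^2/4.$$
Adding these relations and using $\langle g,Y(q)\rangle\le-\alpha V(p^+)$, we obtain
$$\mathbb E\big[(1+h\alpha)V(p^+)+\|\tilde z\|^2+\|g\|^2/4\big]\le V(p)+\mathbb E\|v-hY(q)\|^2. \tag{5}$$

We have $\|v-hY(q)\|\le\|z\|+h\xi\|v\|$ and $\|v\|^2\le2\|z\|^2+2h^2V(p)$. Young's inequality, $\mathbb E\xi^2=2$ and (4) yield
$$\mathbb E\|v-hY(q)\|^2\le\Big(1+\frac\gamma8\Big)\|z\|^2+\frac{36h^2}\gamma\big(\|z\|^2+h^2V(p)\big)\le\Big(1+\frac\gamma4\Big)\|z\|^2+\frac{h\alpha}4V(p).$$

Without a reset,
$$\|z^+\|^2\le(\|\tilde z\|+h\|g\|)^2\le(1+\gamma/2)(\|\tilde z\|^2+\|g\|^2/4).$$
With a reset, $\|z^+\|^2\le\iota h^2V(p^+)$. Since $(1-\gamma)(1+\gamma/2)^2\le1$, inequality (5) becomes
$$\mathbb E\Big[\Big(1+\frac{h\alpha}2\Big)V(p^+)+\Big(1+\frac\gamma2\Big)\|z^+\|^2\Big]\le\Big(1+\frac{h\alpha}4\Big)V(p)+\Big(1+\frac\gamma4\Big)\|z\|^2=:W.$$

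Thus $\mathbb EW^+\le W/(1+h\alpha/5)$, and initially $W\le2V(p_0)$. After $O((\rho/h)\ln(1/\epsilon))$ iterations, the expected value of $V$ is at most $\epsilon V(p_0)/6$. Here $\rho/h=O(B_*(A))$, and in the sampling variant $\gamma\rho/h=17A$. Abort if the number of samples would exceed six times its mean. By Markov's inequality, the total failure probability is at most $1/3$. $\square$

Standard constructions give the two points at which readings become unnecessary.

**Proposition 3.5.** *On $\mathcal C(\rho)$, a deterministic algorithm succeeds with budget $(C\rho^2,0)$, and a randomized one with budget $(C\rho^{4/3},0)$.*

*Proof.* An Euler step satisfies $V(p+hY(p))\le(1-h\alpha+h^2/2)V(p)$. Taking $h=\alpha$ proves the first claim.

For the second, let $h\le1$, let $q_\infty$ be the exact time-$h$ solution from $p$, and let $q_j$ be its Euler approximation with $2^j$ steps. The usual error bound is $\|q_j-q_\infty\|\le Ch^22^{-j}\|Y(p)\|$. Draw $j\ge1$ with probability $P_j=2\cdot3^{-j}$, and set $p^+=q_0+(q_j-q_{j-1})/P_j$.

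The expected cost is bounded, $\mathbb Ep^+=q_\infty$, and $\mathbb E\|p^+-q_\infty\|^2\le Ch^4V(p)$. Smoothness gives $\mathbb EV(p^+)\le(e^{-\alpha h}+Ch^4)V(p)$. Take $h=c\alpha^{1/3}$ and conclude by Markov's inequality as above. $\square$

## 4 Lower Bounds for All Algorithms

The hard instances consist of a clock, which runs along a hidden path, and $N$ hidden directions. The Lyapunov function is flat in an undiscovered direction, except while the clock passes through a time slot assigned to that direction. A reading therefore exposes only a few directions. The field must push along each direction during its slot, and it may push over a longer window. The shape of this push controls what a sample exposes.

Let $\alpha>0$ and $12\le N\le2\alpha^{-2}$. Put $\ell=1/(\alpha N)$ and define the *cells*
$$I_i=((i-1)\ell,\,i\ell)+\alpha^{-1}\mathbb Z,\qquad i=1,\dots,N.$$
Given a constant $C_1$, a *schedule* consists of $\alpha^{-1}$-periodic functions $\pi_i,w_i$ with the following properties:

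- $\pi_i$ vanishes outside $I_i$, has integral one over a period, takes values in $[0,4/\ell]$, and is $C_1N$-Lipschitz.
- $w_i\ge\pi_i/\sqrt N$, and the curve $w=(w_1,\dots,w_N)$ is bounded by $C_1$ and is $C_1$-Lipschitz.

The next result is proved in the supplementary material.

**Proposition 4.1.** *There are constants $\alpha_0>0$ and $C_2,R_2\ge1$, depending only on $C_1$, with the following property. Let $\alpha\le\alpha_0$ and let $M$ be sufficiently large in terms of $\alpha$. Every schedule and all orthonormal families $e_0,\dots,e_M$ and $u_1,\dots,u_N$ in $\mathbb R^{n_0}$ determine a pair $(Y,V)$, in the variable $p=(\theta,z,y)\in\mathbb R^{n_0}\times\mathbb R\times\mathbb R^{n_0}$, and a point $p_*$ with $\|p_*\|\le R_2/4$, such that:*

*(i) $Y$ and $\nabla V$ are $C_2$-Lipschitz, $\langle\nabla V,Y\rangle\le-\alpha V/C_2$, and $C_2^{-1}\|p-p_*\|^2\le V\le C_2\|p-p_*\|^2$.*

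*(ii) $(Y,V)=(-2p,\|p\|^2)$ for $\|p\|\ge R_2$, and $(Y,V)=(-2(p-p_*),\|p-p_*\|^2)$ for $\|p-p_*\|\le1$.*

*(iii) There is $\varsigma>0$, depending only on $\alpha,N,C_1$, for which the following holds. Let $0\le t\le M/2-6$ and $\mathcal I\subset\{1,\dots,N\}$ with $|\mathcal I|\le N/2$. Suppose*
$$|\langle\theta,e_j\rangle|<\varsigma\quad(j>t),\qquad|\langle y,u_i\rangle|<\varsigma\quad(i\notin\mathcal I). \tag{6}$$
*Then $\|p-p_*\|>1$, and $p,e_0,\dots,e_{t+1}$ determine a phase $s\in\mathbb R$. Given these data and $(u_i)_{i\in\mathcal I}$, the sample at $p$ is determined by $\sum_iw_i(s)u_i$. The reading at $p$ is determined by the pairs $(u_i,\pi_i)$ of the at most three cells within distance $\ell/2$ of $s$.*

**Theorem 4.2.** *There are absolute constants $c,\rho_0,\epsilon_0>0$ such that, for $\rho\ge\rho_0$ and $\epsilon\le\epsilon_0$:*

*(a) if $0\le A\le c\rho^{4/3}$, no randomized algorithm succeeds on $\mathcal C(\rho)$ with budget $(A,\,cB_*(A))$;*

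*(b) if $0\le A\le c\rho^2$, no deterministic algorithm does.*

*Both statements hold even for flows whose Lyapunov function is within absolute constant factors of the squared distance to a unique equilibrium.*

*Proof.* We take for $C_1$ an absolute constant large enough for the two schedules below, and set $\alpha=C_2^3/\rho$.

*Nesting.* Take $T$ instances $(Y_l,V_l,p_{*,l})$ from Proposition 4.1, which we call levels. Define
$$r_l=(2R_2)^{1-l},\qquad o_1=0,\qquad o_{l+1}=o_l+r_lp_{*,l}.$$
Let $\Omega_l$ be the ball with center $o_l$ and radius $r_lR_2$. On $\Omega_l\setminus\Omega_{l+1}$ put
$$Y(p)=r_lY_l\big((p-o_l)/r_l\big),\qquad V(p)=r_l^2V_l\big((p-o_l)/r_l\big).$$
Use level $1$ also outside $\Omega_1$, and level $T$ also inside $\Omega_{T+1}$.

By (ii), consecutive levels agree on the shell $r_l/2\le\|p-o_{l+1}\|\le r_l$. By (i), the pair $(Y/C_2^2,V/C_2)$ belongs to $\mathcal C(\rho)$. The equilibrium $o_{T+1}$ lies within half the radius of each $\Omega_l$ from its center, so $V$ is comparable to $\|p-o_{T+1}\|^2$.

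Start at $p_0=0$. Outside $\Omega_{T+1}$ we have $V\ge r_T^2/(4C_2)$, while $V(p_0)\le C$. Choose $T=\lceil c_1\ln(1/\epsilon)\rceil$ with $c_1$ small. For small $\epsilon_0$, we have $T\ge4$ and every successful output lies in $\Omega_{T+1}$. We count the output as one more reading.

*Parameters.* Set
$$h=\min\Big\{1,\frac{c_1}{128\alpha A}\Big\},\qquad N=\big\lceil\min\{\alpha^{-3/2}h^{1/2},\ \alpha^{-2}h^2\}\big\rceil,$$
and let $A_0=\lfloor1/(16\alpha h)\rfloor$ and $B_0=\lfloor N/12\rfloor$. For small $c$, we have $h\ge4\alpha$ in (b) and $h\ge\alpha^{1/3}$ in (a). Moreover, $N\ge16$ and $N$ is at least a constant multiple of $B_*(A)$. The algorithm therefore takes at most $TA_0/4$ samples and $TB_0/4+1$ readings.

Split its queries greedily into consecutive *stages*, each with at most $A_0$ samples and $B_0$ readings. Every stage but the last exhausts one allowance, so there are at most $T/2+2\le T$ stages. Take $M\ge2(A_0+B_0)+12$.

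We show that stage $l$ does not query $\Omega_{l+1}$, even when all earlier levels are disclosed. Queries outside $\Omega_l$ depend only on those earlier levels. We express the other queries in the coordinates of level $l$, where they have norm at most $R_2$. We disclose $e_0$ at the start of the stage and one further $e_j$ at each query.

*The case $h\ge\alpha^{1/3}$.* Here $\ell\le h$. Let $\pi_i\le2/\ell$ be a rescaled copy of a fixed smooth bump, and put
$$w_i(s)=\frac2{\ell\sqrt N}\Big(1-\frac{\operatorname{dist}(s,I_i)}h\Big)_+.$$
At most $4h/\ell$ coordinates are nonzero at any $s$. Hence $\|w\|/h$ and the Lipschitz constant of $w$ are at most
$$\frac{2\sqrt{4h/\ell}}{h\ell\sqrt N}=4\alpha^{3/2}Nh^{-1/2}\le8.$$
The Lipschitz constant of $\pi_i$ is $O(\ell^{-2})=O(N)$. Thus this is a schedule.

Draw all orthonormal families independently and uniformly, and fix the algorithm's random seed. Consider a simulated run in which queries are answered by the formulas of (iii), as though (6) held. At a sample, disclose the $u_i$ with $w_i(s)\ne0$. At a reading, disclose the $u_i$ of the at most three nearby cells. Within a stage, at most $4hA_0/\ell+3B_0\le N/2$ of the $u_i$ are disclosed.

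In this run each query is a function of the disclosed vectors. Conditionally on them, each undisclosed vector is uniform on a unit sphere in a subspace of dimension at least $n_0-M-N-1$. By Chebyshev's inequality, it violates (6) at a given query with probability at most
$$\frac{R_2^2}{\varsigma^2(n_0-M-N-1)}.$$
For large $n_0$, a union bound shows that (6) holds throughout all stages with probability at least $0.9$. On this event the simulated and true runs coincide, and no query enters $\Omega_{T+1}$. Averaging over the seed gives an instance on which the success probability is at most $0.1$. This proves (a), and also (b) in this case.

*The case $4\alpha\le h<\alpha^{1/3}$, for deterministic algorithms.* Here $\ell\ge h/2$. Divide each cell into $J=2\lceil\ell/h\rceil$ equal subcells. We will let $\pi_i$ be the average of $J/2$ unit-mass bumps, each supported in its own subcell and of height at most $2J/\ell$. Put $w_i=\pi_i/\sqrt N$.

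For any choice of subcells, $\pi_i\le4/\ell$. Both $\|w\|/h$ and the Lipschitz constant of $w$ are at most
$$\frac C{\ell h\sqrt N}=\frac{C\alpha\sqrt N}h\le C.$$
So every such choice is a schedule.

We build it as the algorithm runs. When a sample has its phase in an uncommitted cell, answer with $w(s)=0$ and mark the subcell containing $s$. *Commit* a cell as soon as $J/2$ of its subcells are marked, or a reading has its phase within $\ell/2$ of it. To commit cell $i$, support $\pi_i$ on $J/2$ unmarked subcells and choose $u_i$.

Whenever a new $u_i$ or $e_j$ is chosen, take it orthogonal to the earlier members of its family and to the corresponding components of all queries made so far in the stage. This is possible for large $n_0$. At the end of the stage, complete the level in the same way.

At most $2A_0/J+3B_0\le N/2$ cells are committed during the stage. Thus (6) holds at every query, and by (iii) all answers agree with the completed instance. No query enters $\Omega_{T+1}$, which proves (b). $\square$

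## 5 Conclusions and Future Work

For Lipschitz flows with a smooth certificate, in unrestricted dimension, the curve $B_*$ describes the exchange between sampling and monitoring. No choice of integrator, hold or trigger based on these queries achieves cost $O(\rho)$ on the whole class. On the other hand, learning from triggering events exploits a flow that is never evaluated. Several questions remain.

*The deterministic logarithm.* We do not know whether the factor $\log\rho$ spent on locating events is necessary.

*Structured flows.* Our hard instances are high-dimensional and are not heavy-ball flows. The lower bounds therefore limit general recipes, and they do not limit methods that use the structure of a particular flow. The trade-off in fixed dimension, or for smoother fields, is not determined here.

*Partially readable certificates.* The certificates in [1] combine a computable part with a part that depends on the minimizer. It would be useful to know which readings of the computable part can replace full readings.

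## References

[1] M. Vaquero and J. Cortés. Convergence-rate-matching discretization of accelerated optimization flows through opportunistic state-triggered control. *NeurIPS*, 2019.

[2] M. Vaquero, P. Mestres, and J. Cortés. Resource-aware discretization of accelerated optimization flows. arXiv:2009.09135.

[3] W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR*, 2016.

[4] B. Shi, S. Du, M. Jordan, and W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. arXiv:1810.08907.

[5] I. Karafyllis and L. Grüne. Feedback stabilization methods for the numerical solution of ordinary differential equations. *Discrete Contin. Dyn. Syst. B*, 2011.

[6] V. Grimm and G. R. W. Quispel. Geometric integration methods that preserve Lyapunov functions. *BIT*, 2005.

[7] J. Zhang, S. Sra, and A. Jadbabaie. Acceleration in first order quasi-strongly convex optimization by ODE discretization. arXiv:1905.12436.

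[8] A. Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.

[10] J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

[11] C. He and S. Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743.

[12] M. Muehlebach and M. Jordan. Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546.

[13] S. Heinrich and B. Milla. The randomized complexity of initial value problems. *J. Complexity*, 2008.

[14] P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

[15] O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985.

[16] J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. arXiv:2302.07851.

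[17] M. Hanson. On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*, 1981.

[18] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[19] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 1954.

[20] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[21] M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.

[22] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

[23] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[24] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

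[25] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[26] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.

# Supplementary Material

We construct the clock and then prove Proposition 4.1. The symbol $[t]_a^b$ denotes a smooth nondecreasing function of $t$ that is $0$ for $t\le a$ and $1$ for $t\ge b$. It is obtained by affine rescaling of one fixed such function.

## S1 The Clock

Away from the hidden end of its path, the clock either dissipates a potential at a constant rate or moves its phase at nearly unit speed.

**Lemma S.1.** *There are absolute constants $c_0,C_0>0$ with the following property. For $M\ge10$ and orthonormal $e_0,\dots,e_M\in\mathbb R^{n_0}$, there exist an open set $\mathcal T\subset\mathbb R^{n_0}$, a smooth phase $s:\mathcal T\to\mathbb R$, and a smooth field $G$ and functions $U$, $a\in[-1,1]$, $b,\omega\in[0,1]$ of $x=(\theta,z)$, such that:*

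*(1) The maps $U-\|x\|^2$, $G+2x$, $a$ and $b$ vanish for $\|x\|\ge C_0$. They and their first two derivatives are bounded by $C_0$, as are the first two derivatives of $s$. The functions $a,b$ have compact support in $\mathcal T\times\mathbb R$.*

*(2) $\langle\nabla U,G\rangle\le-c_0\omega$.*

*(3) Where $\omega<1$, we have $b=1$. At each such point, either $s>M-1$, or $a$ is locally constant with value $\pm1$ and $|\langle\nabla s,G\rangle-a|\le C_0\omega$.*

*(4) On the set where $|\langle\theta,e_j\rangle|<1/2$ for all $j>t$, all these objects depend only on $e_0,\dots,e_{t+1}$, and $s<t+5$ wherever it is defined.*

*Proof.*

**• The tube.** Fix a smooth $\beta\ge0$ that is positive exactly on $(0,4)$, with $\beta'>0$ on $(0,2)$ and $\beta(1)=1$. Fix a smooth $\zeta$ with $\zeta(s)=s$ for $s\le4$ and $\zeta$ constant for $s\ge5$. Define
$$\Gamma(s)=\zeta(s)e_0+\sum_{j=1}^M\beta(s-j-3)e_j,\qquad-4\le s\le M+4.$$
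This curve is an injective immersion. Indeed, for $s>4$ its last nonzero coordinate has argument in $(0,1]$, where $\beta'>0$.

Beyond a fixed initial segment, shifting $s$ by one only permutes coordinates. Points whose parameters differ by at least $10$ are at distance at least $1$. Compactness therefore gives absolute bounds on the derivatives of $\Gamma$, and
$$\|\Gamma(s)-\Gamma(s')\|\ge c\min\{1,|s-s'|\}.$$
Consequently, for an absolute $\delta\in(0,1/2)$, the normal coordinates
$$\theta=\Gamma(s)+\xi,\qquad\xi\perp\Gamma'(s),\qquad r:=\|\xi\|^2<\delta^2,\qquad -4<s<M+4,$$
parametrize an open tube $\mathcal T$. The derivatives of $s$ and $r$ have absolute bounds, $\|\nabla s\|\ge c$, and $\nabla s\perp\nabla r=2\xi$.

If $s\ge t+5$, the index $j=\lfloor s\rfloor-4>t$ satisfies $\langle\theta,e_j\rangle\ge1-\delta>1/2$. For $s<t+5$, the curve involves only $e_0,\dots,e_{t+1}$. All objects below are built from $\|\theta\|,s,r,z$, so (4) follows.

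**• The potential.** Choose a smooth $\nu:\mathbb R\to[0,1]$, compactly supported in $(0,\infty)$ and equal to $1$ on $[1,9]$. Choose a smooth compactly supported $\Lambda$ with $\Lambda'\ge-1$ and $\Lambda(t)=-t$ on a fixed interval $[0,C]$ that contains $\|\theta\|^2$ for all $\theta\in\mathcal T$. Put
$$U_0=\|x\|^2+\nu(z)\Lambda(\|\theta\|^2).$$
If $\nabla_\theta U_0=0$, then $\theta=0$ or $\nu(z)=1$. In either case $\partial_zU_0=2z$. Hence the only critical point of $U_0$ is $0$.

Choose smooth functions $\varphi_0\le\varphi_1\le z^2$ as follows.

- $\varphi_1=z^2$ outside $[2,8]$, its derivative vanishes only at $0,3,7$ and changes sign there, and $\varphi_1(6)<0$.
- $\varphi_0=\varphi_1$ outside $[-1,6]$, $\varphi_0'<0$ on $(-\infty,7)$, and $\varphi_0(0)<0$.

The second choice is possible because $\varphi_1\ge0$ on $(-\infty,3]$ and $\varphi_1$ decreases to a negative value on $[3,6]$. Write $Q_0=\varphi_1-\varphi_0$ and $Q_1=z^2-\varphi_1$. Note that $Q_0(0)>0$ and $Q_0(3)>0$.

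Choose smooth cutoffs with values in $[0,1]$:

- $k_0$ is supported in $[-2,2]$, with $k_0(0)=1$ and $sk_0'(s)<0$ for $0<|s|<2$.
- $k_1$ is supported in $[-2,M+2]$, with $k_1'>0$ on $(-2,-1)$ and $k_1=1$ on $[-1,M+1]$.
- $k_2$ is defined on $[0,\infty)$, with $k_2(0)=1$, $k_2'<0$ on $[0,\delta^2/2)$, and $k_2=0$ afterwards.

Set
$$Q=k_0(s)Q_0(z)+k_1(s)Q_1(z),\qquad U=U_0-k_2(r)Q.$$
Here and below, cutoffs are chosen independent of $s$ on $[4,M-2]$. Near each end they are independent of $M$ up to translation.

**• Critical points.** Where the nonnegative function $k_2Q$ vanishes, so does its gradient. Since it is positive at $x=0$, every critical point of $U$ has $k_2Q>0$.

At a point with $k_2Q>0$, either $|s|<2$, so that $\langle\theta,\xi\rangle=r$, or $\nu(z)=1$. The derivative of $U$ in the direction $\xi$ is
$$2(1-\nu)\langle\theta,\xi\rangle-2rk_2'Q,$$
which is positive unless $\xi=0$. On $\xi=0$, the function $U$ is locally $z^2+(1-\nu)s^2-Q$. Its $s$-derivative is
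$$2(1-\nu)s-k_0'Q_0-k_1'Q_1.$$
For $s\le M$, each of these three terms is zero or has the sign of $s$. At a critical point they must all vanish. There are four cases.

- If $s<-1$, this forces $Q=0$, which is excluded.
- If $s=0$, then $U=\varphi_0(z)$, so $z=7$.
- If $s\in[-1,2)\setminus\{0\}$, then $Q_0=0$ and $\nu=1$. Thus $\partial_zU=\varphi_1'(z)$, and again $z=7$.
- If $s\in[2,M]$, then $U=\varphi_1(z)$ with $z\in[2,8]$, so $z\in\{3,7\}$.

All critical points therefore lie in the union $Z$ of the following subsets of $\{\xi=0\}$, written in the coordinates $(s,z)$:
$$Z_+=[-1,M]\times\{7\},\qquad Z_-=[2,M]\times\{3\},\qquad Z_e=[M,M+2]\times[2,8].$$

**• The field.** Choose $a(s,r,z)$, compactly supported in $\mathcal T\times\mathbb R$ and equal to $\pm1$ near $Z_\pm$. Let it be positive only for $(s,z)\in(-3,M+1)\times(6,8)$, and negative only for $(s,z)\in(0,M+1)\times(2,4)$.

In both regions $\partial_sU=-k_2(k_0'Q_0+k_1'Q_1)$. In the first, $Q_0=0$ and $k_1'\ge0$. In the second, $k_1'=0$ and $k_0'\le0$. Hence $a\,\partial_sU\le0$.

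Choose $b(s,r,z)$ compactly supported in $\mathcal T\times\mathbb R$ and equal to $1$ near $Z$. Take a neighborhood of $Z$ on which $b=1$ and, at each point, either $s>M-1$ or $a$ is locally $\pm1$. Let $\omega$ vanish near $Z$ and equal $1$ outside this neighborhood. Define
$$G=-\omega\nabla U+a\,\nabla s/\|\nabla s\|^2.$$
Properties (1) and (3) follow, and
$$\langle\nabla U,G\rangle=-\omega\|\nabla U\|^2+a\,\partial_sU\le-\omega\|\nabla U\|^2.$$

It remains to bound $\|\nabla U\|$ below on the support of $\omega$, uniformly in $M$ and $n_0$. On the support of $k_2Q$, its square is comparable to
$$(\partial_sU)^2+r(\partial_rU)^2+(\partial_zU)^2.$$
This is a continuous function of $(s,r,z)$ that is positive away from $Z$. By our choice of cutoffs, it ranges over a fixed compact set of configurations. Elsewhere $U=U_0$ is a fixed function of $(\|\theta\|,z)$, equal to $\|x\|^2$ far away, and $x$ is bounded away from $0$. Compactness gives (2). $\square$

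## S2 Proof of Proposition 4.1

Constants in this section may depend on $C_1$. Products containing $a$ or $b$ are extended by zero outside the tube.

**• Definitions.** Fix $R$ with $R^2/4\ge2R+C_0^2+C_0+3$. Put
$$d=R/\sqrt N,\qquad y_i=\langle y,u_i\rangle,\qquad t_i=y_i/d,\qquad y_*=2d\sum_iu_i,\qquad p_*=(0,y_*).$$
Let $\eta\in(0,1/2)$ be a small constant to be chosen. Take $\varsigma=\eta^2\alpha/N$ and $M\ge\max\{12,1/(\eta^2\alpha)\}$.

We use three scalar functions with Lipschitz derivatives:

- $\psi(t)=3-2t$ for $t\le1$, and $\psi(t)=(2-t)_+^2$ for $t\ge1$.
- $\chi$ is nonincreasing, equal to $2$ for $t\le1/2$, and equal to $\psi$ for $t\ge1$.
- $q$ is supported in $[-1,1]$, with $|q|\le\eta^2$, $|q'|\le1$, and $q(t)=t$ for $|t|\le\eta^2/2$.

They satisfy
$$\chi\le|\psi'|,\qquad\psi(t)\le3\chi(t)+5|t|\mathbf 1_{t<-1}. \tag{7}$$

Let $S_i(s)=\int_0^s(\pi_i-\alpha)$. This function is periodic and $|S_i|\le1$. Let $\gamma_i(s)\in[0,1]$ be smooth and periodic, equal to $1$ on $I_i$ and to $0$ at distance at least $\ell/2$ from $I_i$. We require $|\gamma_i'|\le C/\ell$ and $|\gamma_i''|\le C/\ell^2$. Define
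$$\Psi=d^2\sum_i\psi(t_i),\qquad H=d^2\sum_i\Big(\eta(1+aS_i)\chi(t_i)+2(1-b\gamma_i)q(t_i)+2\eta^2\Big).$$
The function $\Psi$ is convex, nonnegative and $2R$-Lipschitz, and it vanishes at $y_*$. Also $0\le H\le C\eta$. The first term of $H$ spreads the decay obtained in each cell over a whole period. The second flattens $\Psi$ in undiscovered directions.

Define the cutoffs
$$\vartheta=[\Psi/R^2]_{3/4}^{7/8}\big(1-b[s]_{M/2}^{M-2}\big),\qquad\lambda=1-[\Psi/R^2]_{7/8}^{1}\big(1-b[s]_{M/2-1}^{M/2}\big).$$
If $b=1$ and $\vartheta<1$, then $\lambda=1$.

Finally, let $\sigma(t)=\min\{2(t-\varsigma)_+,4d\}$ and $F(y)=(\|y\|-(3+C_1)R)_+^2$. Set
$$V_1=U+F+\Psi+\vartheta H-R^2/4,$$
$$Y_1=\Big(G,\ -2y+\sum_i\big(\sigma(y_i)+Rb\,w_i(s)\big)u_i+\lambda y_*\Big).$$

**• Regularity.** The map $Y_1+2p$ is bounded and Lipschitz, with constants independent of $\alpha,N,M,n_0$.

At any phase, at most three indices contribute to $\pi_i,\gamma_i$ or their derivatives. The $yy$ block of the almost-everywhere Hessian of $H$ is diagonal in the $u_i$, with bounded entries. The squared Frobenius norm of the $xy$ block and the norm of the $xx$ block are at most
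$$Cd^2(N+\ell^{-2})=CR^2(1+\alpha^2N)\le C.$$
The functions $H$ and $\vartheta$ and their gradients are bounded, and $\nabla\vartheta$ and $\nabla\Psi$ are Lipschitz. Thus $\nabla(V_1-\|p\|^2)$ is bounded and Lipschitz, with constants depending only on $\eta$ and $C_1$.

**• Decay.** We claim that, for small $\eta$ and $\alpha$,
$$\langle\nabla V_1,Y_1\rangle\le-\eta\alpha/2\qquad\text{wherever }\Psi\ge R^2/2. \tag{8}$$
Dots denote derivatives along $Y_1$. In this step, $C$ does not depend on $\eta$.

Lemma S.1 gives $\dot U\le-c_0\omega$. Since $\|\dot y+2y\|\le(6+C_1)R$, we have $\dot F\le0$. For $t_i\le2$, the definitions of $\sigma$ and of a schedule give
$$\dot y_i\ge-2\varsigma+d\big(2(t_i)_-+b\pi_i+2\lambda\big). \tag{9}$$
For $t_i\ge2$, the derivatives $\psi',\chi',q'$ all vanish. In particular, $\dot\Psi\le4\varsigma dN\le C\eta^2\alpha$.

By Lemma S.1(3), the time derivative of $b[s]_{M/2}^{M-2}$ has absolute value at most $C(\omega+1/M)$. Since $H\ge0$ and $\vartheta$ is nondecreasing in $\Psi$,
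$$\dot\vartheta H\le C\eta\omega+C\eta^2\alpha. \tag{10}$$

Write $\partial_{y_i}\Psi+\vartheta\,\partial_{y_i}H=-d\,m_i$, where
$$m_i=|\psi'(t_i)|+\vartheta\eta(1+aS_i)|\chi'(t_i)|-2\vartheta(1-b\gamma_i)q'(t_i).$$
On the support of $q$ we have $|\psi'|=2$. Hence
$$(1-\vartheta)|\psi'(t_i)|\le m_i\le C,\qquad m_i\ge|\psi'(t_i)|\ \text{ if }b\gamma_i=1\text{ or }t_i<-1. \tag{11}$$
By (9), the motion of $y$ contributes to $\dot\Psi+\vartheta\dot H$ at most
$$C\eta^2\alpha-d^2\sum_im_i\big(2(t_i)_-+b\pi_i+2\lambda\big). \tag{12}$$

The remaining contribution is $\vartheta\langle\nabla_xH,G\rangle$. Since $d^2/\ell=R^2\alpha$, we have $\|\nabla_xH\|\le C\eta$, and $G$ is bounded on the support of $\nabla_xH$. Where $\omega=1$, it follows that $\dot V_1\le-c_0+C\eta$, which gives (8).

Suppose now that $\omega<1$, so $b=1$ locally. If $s>M-1$, then $\vartheta=0$. Otherwise $a=\pm1$ locally and $\dot s=a+O(\omega)$. In both cases,
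$$\vartheta\langle\nabla_xH,G\rangle\le\vartheta\eta d^2\sum_i(\pi_i-\alpha)\chi(t_i)+C\eta^2\alpha+C\eta\omega. \tag{13}$$

Where $\pi_i>0$ we have $\gamma_i=1$, so $m_i\ge\chi(t_i)$ by (7) and (11). The terms containing $\pi_i$ in (12) therefore absorb those in (13). Since $\lambda=1$ whenever $\vartheta<1$, we also have $2\lambda m_i\ge(1-\vartheta)\eta\alpha\chi(t_i)$. Apart from the error terms, the sum of (12) and (13) is thus at most
$$-d^2\sum_i\big(\eta\alpha\chi(t_i)+4|t_i|\mathbf 1_{t_i<-1}\big)\le-\eta\alpha\Psi/3.$$
Adding (10) and the bounds on $\dot U$ and $\dot F$, we obtain
$$\dot V_1\le-(c_0-C\eta)\omega+C\eta^2\alpha-\eta\alpha\Psi/3.$$
As $\Psi\ge R^2/2\ge3$, this proves (8). We now fix $\eta$.

**• Completion near the equilibrium.** Put
$$Y_2=-2(p-p_*)+[\Psi/R^2]_{1/2}^{3/4}\big(Y_1+2(p-p_*)\big).$$
Let $P=\phi(\|p-p_*\|^2)$, where $\phi$ is smooth, $\phi'>0$, $\phi<2$, and $\phi(t)=t$ for $t\le1$. Let $\varpi$ be smooth and convex, with $\varpi(t)=t_+$ for $|t|\ge1$. Define
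$$V_2=P+\varpi(V_1-P).$$
Then $V_2\ge\max\{V_1,P\}$. Its gradient is a convex combination of $\nabla V_1$ and $\nabla P$. The first has positive weight only where $V_1>-1$, and the second only where $V_1<3$.

Suppose $\Psi\le3R^2/4$ and $V_1>-1$. There $\vartheta$ and its gradient vanish. The function $\Psi+F+\|x\|^2$ is convex and vanishes at $p_*$, so
$$\langle\nabla V_1,p-p_*\rangle\ge\Psi+F+\|x\|^2-C_0^2\ge R^2/4-1-C_0-C_0^2\ge2.$$
Combined with (8), this gives $\langle\nabla V_1,Y_2\rangle\le-\eta\alpha/2$ on all of $\{V_1>-1\}$.

The set $\{V_1<3\}$ is uniformly bounded and lies in $\{\Psi\le R^2/2\}$. On it, $\langle\nabla P,Y_2\rangle\le-c\|p-p_*\|^2$. Consequently,
$$\langle\nabla V_2,Y_2\rangle\le-c\alpha\min\{1,\|p-p_*\|^2\}. \tag{14}$$

On the unit ball about $p_*$, we have $\Psi\le2R$ and $V_1\le-2$. There $Y_2=-2(p-p_*)$ and $V_2=\|p-p_*\|^2$. Globally, $Y_2+2p$ and $\nabla(V_2-\|p\|^2)$ are bounded and Lipschitz, and $V_2$ is comparable to $\|p-p_*\|^2$.

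**• Completion at infinity.** For a large constant $R_2\ge8R$, let $g=1-[\|p\|]_{R_2/2}^{R_2}$ and define
$$Y=-2p+g\,(Y_2+2p),\qquad V=\|p\|^2+g\,(V_2-\|p\|^2).$$
For $\|p\|\ge R_2/2$,
$$Y=-2p+O(1),\qquad\nabla V=2p+O(1),\qquad V=\|p\|^2+O(\|p\|),$$
with constants independent of $R_2$. Hence $\langle\nabla V,Y\rangle\le-V$ there once $R_2$ is large. For $\|p\|\le R_2/2$, inequality (14) applies. This proves (i) and (ii).

**• What a query reveals.** Suppose (6) holds. It then holds on a neighborhood of $p$. Let $s$ be the phase of $\theta$, and set $s=0$ outside the tube. By Lemma S.1(4), the clock is determined by $e_0,\dots,e_{t+1}$, and $s<M/2-1$.

For $i\notin\mathcal I$ we have $|t_i|<\eta^2/2$. Thus
$$\Psi\ge(N/2)\,d^2(3-\eta^2)>R^2.$$
It follows that $\|p-p_*\|>1$, and that locally $\vartheta=1$, $\lambda=0$, $Y_2=Y_1$ and $V_2=V_1$.

For $i\notin\mathcal I$ we also have $\sigma(y_i)=0$. The sample therefore depends on undisclosed data only through $\sum_iw_i(s)u_i$.

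Finally, such an index contributes to $\Psi+H$ exactly
$$d^2\big(3+2\eta(1+aS_i)+2\eta^2-2b\gamma_it_i\big).$$
If $\operatorname{dist}(s,I_i)>\ell/2$, the last term vanishes locally. In that case $S_i$ is also locally independent of the choice of $\pi_i$, because each passage through $I_i$ has mass one. The reading thus depends on undisclosed data only through the pairs $(u_i,\pi_i)$ of the nearby cells. This proves (iii). $\square$
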